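# Limiting stationarity of adaptive direct search with anchored polling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional direct search methods for nonsmooth blackbox optimization, including Adaptive Direct Search (ADS), are known to produce Clarke–Jahn stationary points when their refining directions turn out to be dense. This hypothesis concerns the outcome of the algorithm, and the conclusion allows a limit near which the objective can be decreased at a uniform rate from every point.

This work introduces anchored polling, a rule for choosing the poll directions of ADS. Under the same hypotheses on the problem, and with no density hypothesis, almost surely every accumulation point of the poll centers is stationary for the limiting (Mordukhovich) subdifferential. For semialgebraic, difference-of-convex and composite problems, two directions per iteration suffice, and convergence is linear under a sharpness condition. Examples show that dense refining directions do not imply limiting stationarity, and that positive spanning polls cannot guarantee Fréchet stationarity.

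**Keywords.** Derivative-free optimization; blackbox optimization; adaptive direct search; limiting subdifferential; linear convergence.

**AMS subject classifications.** 90C30, 90C56, 49J52.

## 1. Introduction

Many design problems take the form
$$\min_{x\in\Omega} f(x), \tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and the set $\Omega\subseteq\mathbb R^n$ are accessible only through a simulation. Directional direct search (DDS) methods address (1.1) by comparing the best known point with trial points on a frame around it. This *poll step* carries the convergence theory, while an optional *search step* accommodates heuristics. A survey is given in [12].

For Lipschitz problems, the standard guarantee is Clarke stationarity under a density condition on the directions. It holds for mesh-based methods [1, 6], for sufficient-decrease methods [13], and for the ADS method of Audet, Denorme, Diouane, Le Digabel and Tribes [4], which was later extended to relaxable constraints [5]. Related results treat discontinuous functions [19] and Goldstein stationarity [17]. All these notions convexify the local variation of $f$ and $\Omega$. They can therefore certify points that are far from optimal when the problem contains a minimum of functions or a reentrant corner.

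Stronger conclusions are available when trial points are added that fill a ball of fixed radius. The covering step of [3] yields local minimizers, and the random exploration step of [15] yields directional stationarity over convex sets. These results hold regardless of what the poll does. They leave open what can be guaranteed by the poll itself, whose radius tends to zero.

The present work answers this question for ADS, keeping its acceptance and update rules.

- Under the hypotheses of [4] on $f$ and $\Omega$, Clarke–Jahn stationarity is strengthened to limiting stationarity, the density hypothesis is removed, and all accumulation points of the poll centers are covered (Theorem 4.5). The mean size of an unsuccessful poll can be arbitrarily close to $n+1$.
- For problems with *bounded fluctuation*, two directions per iteration suffice. This class contains semialgebraic and difference-of-convex objectives and their compositions with smooth maps.
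- With two directions, convergence is linear under a sharpness condition (Theorem 4.7). On generic piecewise affine problems, the iterates converge linearly to a strict local minimizer (Corollary 4.8).
- Limiting stationarity cannot be replaced by Fréchet stationarity (Proposition 4.9).

No earlier limiting stationarity guarantee for the poll step of a DDS method is known to the author.

Section 2 recalls ADS and shows the limitations of existing poll steps. Section 3 describes anchored polling, Section 4 contains the analysis, and Section 5 discusses the results.

## 2. Stationarity in DDS methods

The norm is Euclidean, and $B_r(x)$ and $\bar B_r(x)$ denote open and closed balls. A *$\theta$-net* is a finite set of unit vectors such that every unit vector is within distance $\theta$ of one of them. The barrier function $f_\Omega$ equals $f$ on $\Omega$ and $\infty$ elsewhere.

### 2.1. The ADS framework

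Fix $\tau\in(0,1)$, $0<\delta^0\le\Delta^0$, and $x^0\in\Omega$ with $f(x^0)<\infty$. At iteration $k$, the incumbent $x^k$ is a best point of the set $\mathcal C^k$ of visited points. The *punctured space* is
$$\mathring{\mathbb R}^n_k=\{x:\|x-y\|\ge\delta^k\text{ for all }y\in\mathcal C^k\}.$$

The search step evaluates finitely many points, and succeeds if it improves on $x^k$ at a point of $\mathring{\mathbb R}^n_k$. Otherwise, the poll step is performed around the best known point $p^k$. It considers the points $p^k+\Delta^kd$ for $d$ in a finite set $\mathbb D^k$ of unit vectors, and discards those outside $\mathring{\mathbb R}^n_k$. It succeeds if a remaining point $t$ satisfies $f_\Omega(t)<f(p^k)$.

After a success, the improving point becomes $x^{k+1}$ and $\Delta^{k+1}=\Delta^k/\tau$. Otherwise, $x^{k+1}=p^k$ and $\Delta^{k+1}=\tau\Delta^k$. In both cases,
$$\delta^{k+1}=\min\{\Delta^{k+1},(\Delta^{k+1})^2/\Delta^0\}. \tag{2.1}$$

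**Assumption 1.** The set $\{x\in\Omega:f(x)\le f(x^0)\}$ is bounded.

A point $\hat x\in\Omega$ is called *admissible* if $f$ is Lipschitz near $\hat x$ and the hypertangent cone to $\Omega$ at $\hat x$ is nonempty. These are the local hypotheses of [4]. They provide $\varepsilon\in(0,1]$, $L\ge1$ and a unit vector $w$ such that $f$ is $L$-Lipschitz on $B_\varepsilon(\hat x)$ and
$$B_{\varepsilon t}(y+tw)\subseteq\Omega\quad\text{for all }y\in\bar\Omega\cap B_\varepsilon(\hat x)\text{ and }0<t<\varepsilon. \tag{2.2}$$
The definition of a hypertangent vector gives (2.2) for $y\in\Omega$. It extends to the closure $\bar\Omega$ because the balls are open.

A *refined point* is the limit of poll centers along a subsequence of unsuccessful iterations. Its *refining directions* are the hypertangent limits of feasible poll directions along that subsequence. The following is the result to be improved.

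**Theorem 2.1** ([4, Theorem 4.2 and Corollary 4.8]). *Under Assumption 1, $\Delta^k\to0$ for every choice of search and poll sets. An admissible refined point is Clarke–Jahn stationary if its refining directions are dense among its unit hypertangent vectors.*

Only the first assertion is used in the analysis below.

### 2.2. Three stationarity conditions

Let $F$ equal $f$ on $\bar\Omega$ and $\infty$ elsewhere. Following [18], the Fréchet subdifferential $\hat\partial F(x)$ is the set of vectors $g$ such that
$$F(y)\ge F(x)+g^\top(y-x)+o(\|y-x\|).$$
At an admissible point $\hat x$, the limiting subdifferential $\partial F(\hat x)$ consists of the limits of vectors $g_j\in\hat\partial F(x_j)$ with $x_j\to\hat x$ in $\bar\Omega$. The point is *Fréchet stationary* if $0\in\hat\partial F(\hat x)$, and *limiting stationary* if $0\in\partial F(\hat x)$. Then
$$\text{Fréchet stationary}\ \Longrightarrow\ \text{limiting stationary}\ \Longrightarrow\ \text{Clarke–Jahn stationary}.$$

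For the second implication, suppose that the Clarke–Jahn derivative satisfies $f^\circ(\hat x;v)<-c<0$ for a hypertangent vector $v$. Then $F(y+tv)\le F(y)-ct$ for small $t>0$ and all $y\in\Omega$ near $\hat x$, and by continuity also for $y\in\bar\Omega$. All nearby Fréchet subgradients thus satisfy $g^\top v\le-c$, so $0\notin\partial F(\hat x)$. Nonnegativity of $f^\circ(\hat x;\cdot)$ passes from the hypertangent cone to the Clarke tangent cone by [6, Proposition 3.9].

**Definition 2.2.** For $c>0$, the function $F$ is *$c$-steep* on a set $A$ if $\|g\|\ge c$ for all $y\in A\cap\bar\Omega$ and $g\in\hat\partial F(y)$.

This holds if every such $y$ is a limit of points $y'\ne y$ with $F(y')\le F(y)-c\|y'-y\|$. An admissible point fails to be limiting stationary exactly when $F$ is $c$-steep on one of its neighborhoods for some $c>0$.

### 2.3. Limitations of existing poll steps

Dense refining directions do not imply limiting stationarity, even for a semialgebraic function. On $\Omega=\mathbb R^2$, let
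$$f_1(x)=\max\big\{\|x\|-1,\ \min\{\|x\|,\,56|x_2|-x_1\}\big\}.$$
From any point near the origin, $f_1$ decreases at unit rate either toward the origin or along $(1,0)$. Hence the origin is not limiting stationary. Note that $f_1(x)=\|x\|$ whenever $|x_2|\ge\|x\|/28$.

Apply ADS with no search, $\tau=1/2$, $\Delta^0=\delta^0=1$ and $x^0=(0,2/3)$. Let $\{d_j\}$ be dense in the unit circle. Suppose inductively that $x^{3j}=(-1/2)^jx^0$, that $\Delta^{3j}=\frac32\|x^{3j}\|$, and that all other visited points have norm at least $2\|x^{3j}\|$.

Iteration $3j$ polls toward the origin first and accepts $p=-x^{3j}/2$, which is at distance at least $\Delta^{3j}$ from all visited points. Poll $\{\pm d_j,\pm d_j^\perp\}$ at iteration $3j+1$ if both components of $d_j$ exceed $1/4$ in absolute value, and at iteration $3j+2$ otherwise. Use the coordinate directions at the other iteration. The frame sizes are $6\|p\|$ and $3\|p\|$, so every poll point $t$ satisfies
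$$|t_2|\ge\|p\|/4,\qquad 2\|p\|\le\|t\|\le7\|p\|.$$
Both polls fail, which completes the induction. The iterates converge to the origin, and every unit vector is a refining direction. The same iterates are produced for $f_1(x)-b^\top x$ whenever $\|b\|<1/3$, so the behavior survives linear perturbations.

On Lipschitz functions, the same limitation affects every deterministic rule of bounded size, including rules based on the Halton directions of [1].

**Proposition 2.3.** *Let $n\ge2$ and $x^0=0$. For every deterministic instance of ADS with no search and at most $m$ directions per poll, there is a coercive Lipschitz function on $\mathbb R^n$ for which $x^k=0$ for all $k$, although the origin is not limiting stationary.*

*Proof.* Run the instance on $x\mapsto\|x\|$, so that all polls fail. Let $e(\vartheta)=(\cos\vartheta,\sin\vartheta,0,\dots,0)$ and $\nu=\sin(\pi/(m+1))$. Among $m+1$ equally spaced angles in $[0,2\pi)$, there is an angle $\vartheta_k$ with $\operatorname{dist}(e(\vartheta_k),\mathbb D^k)\ge\nu$.

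Interpolate the values $\vartheta(\Delta^k)=\vartheta_k$ piecewise affinely, with $\vartheta$ constant beyond $\Delta^0$. The curve $\gamma(r)=re(\vartheta(r))$, with $\gamma(0)=0$, is Lipschitz with constant $\Lambda=1+2\pi/(1-\tau)$. Set $M=1+2(1+\Lambda)/\nu$ and
$$\psi(x)=\min_{r\ge0}\{M\|x-\gamma(r)\|-r\},\qquad f_2(x)=\max\big\{\|x\|-1,\ \min\{\|x\|,\psi(x)\}\big\}.$$

Let $t$ be a poll point of iteration $k$, and let $D=\|t-\gamma(r)\|$. Then $|r-\Delta^k|\le D$ and $\nu\Delta^k\le\|t-\gamma(\Delta^k)\|\le(1+\Lambda)D$. Hence $MD-r\ge(M-1)D-\Delta^k\ge\Delta^k$, and so $f_2(t)=\|t\|$. Since $f_2(0)=0$, the instance generates the same points on $f_2$.

Finally, let $x$ be near the origin. If $\psi(x)>\|x\|$, then $x\ne0$ and $f_2$ decreases at unit rate toward the origin. Otherwise, let $r$ attain the minimum defining $\psi(x)$. If $x\ne\gamma(r)$, then $f_2$ decreases at rate $M$ toward $\gamma(r)$. If $x=\gamma(r)$, it decreases at rate at least $1/\Lambda$ along $\gamma$. Thus $f_2$ is $(1/\Lambda)$-steep near the origin. ∎

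## 3. ADS with anchored polling

### 3.1. Runs and anchors

A *run* is a maximal block of consecutive successful polls, possibly empty, together with the unsuccessful poll that follows it. Its *anchor* is its first poll center. The algorithm also uses a probability law $\mathcal E$ on finite, possibly empty, sets of unit vectors.

> **Algorithm 1: ADS with anchored polling.** For $k=0,1,2,\dots$
>
> **1. Search step.** If iteration $k-1$ ended with a successful poll, go to Step 2. Otherwise, perform any search step. If it succeeds, go to Step 3. If not, start a run: set the anchor $a\leftarrow p^k$ and draw a *reserve* $\mathbb E$ from $\mathcal E$.
>
> **2. Poll step.** Draw $\xi^k$ uniformly on the unit sphere. Poll the following directions in order, stopping at the first success:
> - the *pattern direction* $(p^k-a)/\|p^k-a\|$, if $p^k\ne a$;
> - the direction $\xi^k$;
> - the directions in $\mathbb E$;
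> - any finite set of optional directions.
>
> **3. Update step.** Apply the rules of Section 2.1.

The pattern direction is inspired by the pattern move of Hooke and Jeeves [16] and by the speculative steps of [4, 6]. Uniform random polling is studied for smooth functions in [14]. Here, the pattern direction is measured from the anchor, and the reserve is kept for the whole run.

All draws are independent of the past, and $\mathcal F^k$ denotes the information available just before the draws of iteration $k$. Set $\lambda=1/(1-\tau)$. Frame sizes grow geometrically within a run, so each of its iterations $j$ satisfies
$$\|p^j-a\|\le(\lambda-1)\Delta^j. \tag{3.1}$$

The *two-direction variant* has no search, no reserve and no optional directions. It uses at most two evaluations per iteration. If positive spanning sets are desired, the optional directions can almost surely complete the first two to a positive basis of size $n+1$.

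**Definition 3.1.** The law $\mathcal E$ is *rich* if, for every $\theta>0$, the reserve is a $\theta$-net with positive probability.

For example, fix $\alpha\in(0,1)$ and $2^{-i}$-nets $V_i$ for $i\ge1$. Let $\mathbb E=V_i$ with probability $\alpha2^{-i}/|V_i|$, and $\mathbb E=\emptyset$ otherwise. This law is rich and has mean size $\alpha$. With the positive basis above, the unsuccessful poll of a run has mean size at most $n+1+\alpha$. The rare runs with a large reserve may be expensive.

### 3.2. Problems with bounded fluctuation

The reserve is unnecessary when difference quotients do not oscillate indefinitely across scales. Write
$$Q_h(a,u,t)=\frac{h(a+tu)-h(a)}t.$$
An interval $[s,t]$ is an *$\eta$-jump* of a function $\varphi$ if $|\varphi(t)-\varphi(s)|>\eta$.

**Definition 3.2.** A function $h$ that is Lipschitz near $\hat x$ has *bounded fluctuation* at $\hat x$ if the following holds. For every $u\in\mathbb R^n$ and $\eta>0$, there are $K,r>0$ such that, for all $a\in B_r(\hat x)$, the function $Q_h(a,u,\cdot)$ has at most $K$ nonoverlapping $\eta$-jumps in $(0,r]$.

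Problem (1.1) has bounded fluctuation at $\hat x$ if $f$ does, and if there is a function $\sigma$ with bounded fluctuation at $\hat x$ such that, near $\hat x$,
$$\sigma\le0\ \text{ outside }\Omega,\qquad \sigma\ge\min\{1,\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)\}\ \text{ on }\Omega. \tag{3.2}$$

The function $\sigma$ is used only in the analysis. The next proposition identifies functions in this class.

**Proposition 3.3.** *The functions with bounded fluctuation at $\hat x$ form a vector space. It contains the finite convex functions, the locally Lipschitz semialgebraic functions, and every composition $h\circ G$ in which $G$ is a $C^1$ map and $h$ has bounded fluctuation at $G(\hat x)$.*

*Proof.* Scalar multiples are immediate, and an $\eta$-jump of a sum is an $\eta/2$-jump of one of its two terms. For a convex function, the quotient is monotone in $t$ and bounded uniformly in $a$.

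For a semialgebraic function $h$, the number of connected components of $\{t\in(0,r]:Q_h(a,u,t)=y\}$ is bounded independently of $(a,y)$ [7]. The interior of each $\eta$-jump contains such a component for some $y\in\eta\mathbb Z$. The quotient is uniformly bounded, so only finitely many values $y$ are involved.

Finally, for $a$ near $\hat x$ and small $t$, the quotients $Q_{h\circ G}(a,u,t)$ and $Q_h(G(a),G'(\hat x)u,t)$ differ by at most $\eta/4$. An $\eta$-jump of the first is then an $\eta/2$-jump of the second. ∎

In particular, the class contains every function built from $C^1$ functions by finitely many sums, products, maxima and minima. A suitable function $\sigma$ exists in each of the following cases.

- If $\hat x$ is interior to $\Omega$, take $\sigma=1$.
- If $\Omega$ is semialgebraic, take $\sigma=\min\{1,\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)\}$.
- Suppose that $\Omega=\{h\le0\}$, where $h(\hat x)=0$, $h$ has bounded fluctuation at $\hat x$, and its Clarke derivative along a unit vector $v$ is less than $-m<0$. Take $\sigma=-h/m$. Then (3.2) follows from $h(x-tv)\ge h(x)+mt$, valid for $x$ near $\hat x$ and small $t>0$.

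The last case covers $C^1$ inequality constraints under the Mangasarian–Fromovitz condition.

## 4. Theoretical analysis of anchored polling

Near a point that is not limiting stationary, every small frame contains an improving cap of fixed angular size. The cap may be narrow, and it moves with the center and the radius of the frame. The main step is to show that a run nevertheless reaches a fixed frame size with a probability that does not depend on how small its initial frame is. This is incompatible with $\Delta^k\to0$.

### 4.1. Descent on the frame

The first lemma adapts the decrease principle of nonsmooth analysis [9] to produce a feasible ball centered exactly on the frame.

**Lemma 4.1.** *Let $\hat x$ be admissible, with $\varepsilon,L,w$ as in (2.2), and let $c>0$. Set $s=\min\{1/2,c/(16L)\}$ and $\theta=\varepsilon s/2$. Suppose that $x\in\Omega$, that $\bar B_{2\Delta}(x)\subseteq B_\varepsilon(\hat x)$, and that $F$ is $c$-steep on $\bar B_{2\Delta}(x)$. Then there is a unit vector $v$ such that*
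$$f_\Omega\le f(x)-\tfrac c4\Delta\quad\text{on }B_{2\theta\Delta}(x+\Delta v).$$

*Proof.* Let $z=x-s\Delta w$, and let $y$ minimize $F+\frac c{2\Delta}\|\cdot-z\|^2$ over $\bar B_\Delta(z)$. If $\|y-z\|<\Delta$, then $\frac c\Delta(z-y)$ belongs to $\hat\partial F(y)$ and has norm less than $c$, contrary to steepness. Hence $\|y-z\|=\Delta$. Comparison with $x$ gives
$$f(y)\le f(x)-\tfrac c2(1-s^2)\Delta\le f(x)-\tfrac{3c}8\Delta.$$

Set $v=(y-z)/\Delta$, so that $x+\Delta v=y+s\Delta w$. By (2.2), the ball $B_{2\theta\Delta}(x+\Delta v)$ lies in $\Omega$. It also lies in $\bar B_{2\Delta}(x)\cap B_{2s\Delta}(y)$. On this ball, $f\le f(y)+2Ls\Delta\le f(x)-c\Delta/4$. ∎

The punctured space cannot exclude a point that improves with a margin.

**Lemma 4.2.** *If $f_\Omega<f(p^k)$ on $B_{\delta^k}(t)$, then $t\in\mathring{\mathbb R}^n_k$.*

*Proof.* Every $y\in\mathcal C^k$ satisfies $f_\Omega(y)\ge f(p^k)$, and therefore lies outside this ball. ∎

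Call a unit vector $d$ *good* at iteration $k$ if
$$f_\Omega\le f(p^k)-\tfrac c4\Delta^k\quad\text{on }B_{\theta\Delta^k}(p^k+\Delta^kd).$$
Let $\mu(\theta)>0$ be the probability that a uniform unit vector is within distance $\theta$ of a given unit vector. When Lemma 4.1 applies to $(p^k,\Delta^k)$ and $\Delta^k\le\theta\Delta^0$, the following facts hold.

- **(G1)** Every $\theta$-net contains a good direction, and $\xi^k$ is good with conditional probability at least $\mu(\theta)$.
- **(G2)** A good direction succeeds when it is polled. This follows from Lemma 4.2, since (2.1) gives $\delta^k\le\theta\Delta^k$.

These facts already give a deterministic result with an unrestricted search step.

**Corollary 4.3.** *Let Assumption 1 hold, and let $\hat x$ be an admissible refined point of any instance of ADS. If the sets $\mathbb D^k$ are $\theta_k$-nets with $\theta_k\to0$ along the corresponding subsequence, then $\hat x$ is limiting stationary.*

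*Proof.* Otherwise, $F$ is $c$-steep near $\hat x$ for some $c>0$. Since $\Delta^k\to0$, (G1) and (G2) make the late iterations of the subsequence successful, a contradiction. ∎

The poll sizes in this corollary may grow arbitrarily slowly. By Proposition 2.3, no deterministic poll rule of bounded size gives the same guarantee when $n\ge2$.

### 4.2. Convergence analysis

The next lemma is the central estimate. Its proof uses the fact that $f$ and $\Omega$, seen from the anchor, are nearly conical outside a bounded number of scales. Counting exceptional scales in this way is familiar from quantitative stratification [8].

**Lemma 4.4.** *Let $\hat x$ be admissible and let $c>0$. Suppose that $\mathcal E$ is rich or that (1.1) has bounded fluctuation at $\hat x$. Then there are $r_1,q>0$ with the following property.*

*Suppose that a run starts at iteration $k$ with anchor $a$, and that $R\ge\Delta^k$ is $\mathcal F^k$-measurable. If $\bar B_{(\lambda+1)R}(a)\subseteq B_{r_1}(\hat x)$ and $F$ is $c$-steep on $\bar B_{(\lambda+1)R}(a)$, then, conditionally on $\mathcal F^k$, the run contains an iteration $j$ with $\Delta^j>R$ with probability at least $q$.*

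*Proof.* Take $r_1\le\min\{\varepsilon,\theta\Delta^0\}$. By (3.1), facts (G1) and (G2) hold at each iteration $j$ of the run with $\Delta^j\le R$. It suffices to show that all these iterations succeed with probability at least $q$. If $\mathcal E$ is rich, take for $q$ the probability that $\mathbb E$ is a $\theta$-net.

Now assume bounded fluctuation. Choose $\varepsilon$ and $L$ from the outset so that $\sigma$ is also $L$-Lipschitz and satisfies (3.2) on $B_\varepsilon(\hat x)$. Set
$$\kappa=\frac{\min\{c/4,\theta\}}\lambda,\qquad \eta=\frac\kappa{4\lambda},$$
and require $r_1\le\kappa\Delta^0/(2L)$. For unit vectors $u$ and $0<t\le\lambda R$, define
$$\phi_u(t)=\frac{f(a)-f(a+tu)}t,\qquad \chi_u(t)=\min\Big\{1,\frac{\sigma(a+tu)}t\Big\}.$$
Both functions are $L$-Lipschitz in $u$.

*Step 1: a uniform bound on the number of jumps.* Since $\sigma(a)\ge0$ and $|Q_\sigma|\le L$,
$$\chi_u(t)=\min\{1,\ b(t)+Q_\sigma(a,u,t)\},\qquad b(t)=\min\{1+L,\sigma(a)/t\}.$$
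Every $\eta/2$-jump of $\chi_u$ is thus an $\eta/4$-jump of $b$ or of $Q_\sigma(a,u,\cdot)$. The function $b$ is monotone with values in $[0,1+L]$, so it has at most $4(1+L)/\eta$ nonoverlapping $\eta/4$-jumps.

Fix an $\eta/(4L)$-net $V$. After reducing $r_1$, Definition 3.2 gives an integer $K$, independent of $a$ and $R$, with the following property. For each $u\in V$, at most $K$ nonoverlapping intervals in $(0,\lambda R]$ are $\eta/2$-jumps of $\phi_u$ or $\chi_u$.

*Step 2: a failure of the pattern direction requires a jump.* Call an iteration $j$ of the run a *turn* if $\Delta^j\le R$ and the pattern direction is absent or does not succeed. Let $j<j'$ be consecutive turns, and suppose that $\xi^j$ is good. Then $\xi^j$ is accepted. Write $p^{j+1}=a+su$ with $\|u\|=1$ and $s>0$.

Goodness gives $f(a)-f(p^{j+1})\ge c\Delta^j/4$ and $\sigma(p^{j+1})\ge\theta\Delta^j$. With (3.1) and Lipschitz continuity, it follows that
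$$\frac c{4L}\Delta^j\le s\le\lambda\Delta^j,\qquad \phi_u(s)\ge\kappa,\qquad \chi_u(s)\ge\kappa. \tag{4.1}$$

The claim is that $\phi_u$ or $\chi_u$ has an $\eta$-jump with left endpoint $s$ and right endpoint at most $\lambda\Delta^{j'}$. Suppose not. All moves strictly between the two turns follow the ray $a+\mathbb R_+u$. Hence $p^{j'}=a+tu$, and the pattern point of iteration $j'$ is $a+t'u$, where
$$s\le t<t'=t+\Delta^{j'}\le\lambda\Delta^{j'}.$$
It follows from (4.1) that
$$f(p^{j'})-f(a+t'u)=t'\phi_u(t')-t\phi_u(t)\ge\kappa\Delta^{j'}-\eta(t+t')\ge\tfrac\kappa2\Delta^{j'}$$
and
$$\sigma(a+t'u)\ge(\kappa-\eta)t'\ge\tfrac\kappa2\Delta^{j'}.$$

The choice of $r_1$ and (2.1) give $L\delta^{j'}\le\kappa\Delta^{j'}/2$. Therefore $\sigma>0$ and $f<f(p^{j'})$ on $B_{\delta^{j'}}(a+t'u)$. By (3.2) and Lemma 4.2, the pattern direction succeeds at iteration $j'$. This contradiction proves the claim.

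*Step 3: counting the turns.* Suppose that $j_1<\dots<j_{N+1}$ are the first $N+1$ turns and that $\xi^{j_1},\dots,\xi^{j_N}$ are good. Step 2 gives unit vectors $u_i$ and $\eta$-jumps $[s_i,t_i]$ of $\phi_{u_i}$ or $\chi_{u_i}$ such that
$$\frac c{4L}\Delta^{j_i}\le s_i<t_i\le\lambda\Delta^{j_{i+1}},\qquad i=1,\dots,N.$$

Choose an integer $\ell\ge1$ with $\lambda\tau^{\ell-1}\le c/(4L)$. Since $\Delta^{j_{i+1}}\le\tau^{\ell-1}\Delta^{j_{i+\ell}}$, one has $t_i\le s_{i+\ell}$. Intervals whose indices are congruent modulo $\ell$ therefore do not overlap.

When $u_i$ is replaced by a nearest element of $V$, the interval $[s_i,t_i]$ remains an $\eta/2$-jump. Group the indices by that element and by their residue modulo $\ell$. Step 1 bounds the size of each group by $K$, so $N\le\ell|V|K$.

*Step 4: the probability bound.* Let $N^*=\ell|V|K+1$. Whether $j$ is a turn is determined by $\mathcal F^j$. Apply (G1) successively at the first $N^*$ turns. With probability at least $q=\mu(\theta)^{N^*}$, the random direction is good at each of these turns that occurs. By Step 3, there is then no further turn. All iterations of the run with $\Delta^j\le R$ succeed on this event. ∎

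The main result follows.

**Theorem 4.5.** *Let Assumption 1 hold and apply Algorithm 1.*

1. *If $\mathcal E$ is rich, then almost surely every admissible accumulation point of the poll centers is limiting stationary.*
2. *For any $\mathcal E$, and in particular for the two-direction variant, almost surely every admissible accumulation point of the poll centers at which (1.1) has bounded fluctuation is limiting stationary.*

*Proof.* Let $S$ be the set of admissible points that are not limiting stationary. In the second case, keep only the points of bounded fluctuation. The set $S$ is deterministic.

Fix $\hat x\in S$, and choose $c>0$ such that $F$ is $c$-steep near $\hat x$. Take $r_1$ and $q$ from Lemma 4.4, and reduce $r_1$ so that steepness holds on $B_{r_1}(\hat x)$. Set
$$U_{\hat x}=B_{r_1/2}(\hat x),\qquad R=\frac{r_1}{2(\lambda+1)}.$$

Let $k_i$ be the $i$th iteration that starts a run with anchor in $U_{\hat x}$ and frame size at most $R$, with $k_i=\infty$ if there is none. Let $A_i$ be the event that $k_i=\infty$ or that this run reaches a frame size larger than $R$. The $k_i$ are stopping times, $A_i\in\mathcal F^{k_{i+1}}$, and Lemma 4.4 gives $\mathbb P(A_i\mid\mathcal F^{k_i})\ge q$.

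By the conditional Borel–Cantelli lemma, infinitely many $A_i$ occur almost surely. Since $\Delta^k\to0$, this forces $k_i=\infty$ for some $i$. Thus, almost surely, only finitely many runs have their anchor in $U_{\hat x}$.

Every run is finite because $\Delta^k\to0$. By (3.1), the distance from a poll center to its anchor tends to zero. Hence, almost surely, the open set $U_{\hat x}$ contains no accumulation point of the poll centers. Countably many sets $U_{\hat x}$ cover $S$, which completes the proof. ∎

The theorem applies in particular to refined points. Without a search step, it applies to the accumulation points of the whole sequence $\{x^k\}$.

For generic semialgebraic problems, it excludes all first-order descent. The dimension argument below is that of [10, 11]. Write $f_b(x)=f(x)-b^\top x$.

**Corollary 4.6.** *Let $f$ be locally Lipschitz and semialgebraic. Let $\Omega$ be closed and semialgebraic, with a nonempty hypertangent cone at each of its points. There is a Lebesgue null set $Z$ with the following property. If $b\notin Z$ and $f_b$ satisfies Assumption 1, then almost surely every accumulation point of the poll centers of Algorithm 1 applied to $f_b$ is Fréchet stationary.*

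*Proof.* The graph $\Gamma$ of $\hat\partial F$ is semialgebraic of dimension $n$ [11]. Since $F$ is continuous on the closed set $\Omega$, the graph of $\partial F$ is $\bar\Gamma$. The set $\bar\Gamma\setminus\Gamma$ has dimension less than $n$ [7], so its projection $Z$ on the subgradient component is null. For $b\notin Z$, the inclusion $b\in\partial F(x)$ implies $b\in\hat\partial F(x)$. Proposition 3.3 and Theorem 4.5 give the result. ∎

The function $f_1$ of Section 2.3 shows that dense refining directions do not give this conclusion: it fails there for all $\|b\|<1/3$.

### 4.3. Linear convergence

The probability in Lemma 4.4 is also independent of $R$. This yields a convergence rate.

**Theorem 4.7.** *Let Assumption 1 hold, and let $\hat x$ be an admissible point at which (1.1) has bounded fluctuation. Suppose that, for some $c>0$ and some neighborhood $U$ of $\hat x$, the function $F$ is $c$-steep on $U\setminus\{\hat x\}$ and*
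$$f(x)\ge f(\hat x)+c\|x-\hat x\|\quad\text{for all }x\in\Omega\cap U. \tag{4.2}$$
*Then there is $\rho\in(0,1)$ such that the two-direction variant satisfies*
$$\|x^k-\hat x\|+\Delta^k=O(\rho^k)$$
*almost surely on the event that $\hat x$ is an accumulation point of $\{x^k\}$.*

For convex problems, steepness follows from (4.2) by moving along the segment to $\hat x$.

*Proof.* Assume $c\le L$, and take $r_1,q$ from Lemma 4.4. Set
$$\beta=\frac1{4L(\lambda+1)},\qquad \omega=\frac c2\Big(1+\frac1{c\beta}\Big)^{-1},\qquad \zeta=\frac{c\tau\beta}4.$$

Bounded fluctuation implies that $Q_f(\hat x,u,t)$ converges as $t\downarrow0$. The convergence is uniform over unit vectors $u$, because the quotient is $L$-Lipschitz in $u$. Choose $r>0$ such that $B_{3r}(\hat x)\subseteq U\cap B_{r_1}(\hat x)$ and all these quotients oscillate by at most $\omega$ on $(0,2r]$. Define
$$e^k=f(x^k)-f(\hat x),\qquad W^k=\max\{e^k,\ c\tau\Delta^k/2\}.$$

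*Monotonicity.* Call iteration $k$ *trapped* if $\|x^k-\hat x\|\le r$ and $W^k\le c\tau r/2$. Such an iteration has $\Delta^k\le r$. If it succeeds, then (4.2) gives
$$c\|x^{k+1}-\hat x\|\le e^{k+1}<e^k,\qquad \Delta^k=\|x^{k+1}-x^k\|\le2e^k/c.$$
Thus $W^{k+1}\le W^k$ and iteration $k+1$ is trapped. The same conclusions hold after a failure. If $\hat x$ is an accumulation point, some iteration is trapped because $\Delta^k\to0$.

*Contraction.* Let a run start at a trapped iteration $k$, and set $W=W^k$ and $R=\beta W$. The goal is to reach an iteration $j$ with $W^j\le(1-\zeta)W$.

Until the goal is reached, $W^j>W/2$. If also $\Delta^j\le R$, then $e^j>W/2$, because $cR\le W/8$. In that case $\|x^j-\hat x\|>W/(2L)$, and so
$$\bar B_{(\lambda+1)R}(x^j)\subseteq B_{3r}(\hat x)\setminus\{\hat x\}.$$
Lemma 4.4 and facts (G1) and (G2) are then applicable. Consider the following three stages, stopping as soon as the goal is reached.

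1. If $\Delta^k\le R$, then with probability at least $q$ the run ends at a frame size larger than $R$. The next run starts with frame size larger than $\tau R$. If $\Delta^k>R$, this stage is omitted.

2. Suppose that a run starts at iteration $j$ with $\Delta^j>R$. Its first poll contains only $\xi^j$, and it fails if $x^j=\hat x$. Otherwise, write $x^j=\hat x+su$ with $\|u\|=1$ and $0<s\le W/c\le\Delta^j/(c\beta)$. Since $Q_f(\hat x,u,s)\ge c$,
$$f(x^j+\Delta^ju)-f(x^j)\ge c\Delta^j-\omega(s+\Delta^j)\ge\tfrac c2\Delta^j.$$
The poll therefore fails with probability at least $\mu(c/(2L))$. Choose an integer $J$ with $2\tau^{J-1}\le c\beta$. Since $\Delta^j\le2W/(c\tau)$, at most $J$ consecutive failures bring the frame size into $(\tau R,R]$.

3. Suppose that a run starts at iteration $j$ with $\Delta^j\in(\tau R,R]$. With probability at least $\mu(\theta)$, the direction $\xi^j$ is good. Then $e^{j+1}\le W-c\tau R/4=(1-\zeta)W$ and $c\tau\Delta^{j+1}/2\le W/2$, so the goal is reached.

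Hence each block of $J+2$ runs multiplies $W$ by at most $1-\zeta$ with conditional probability at least
$$q'=q\,\mu(c/(2L))^J\,\mu(\theta).$$

*The rate.* Count blocks from the first run that starts at a trapped iteration. By the strong law for bounded martingale differences, almost surely at least $q'm/2$ of the first $m$ blocks contract, for all large $m$.

For large $k$, one has $\Delta^k\le\Delta^0$. At least half of the first $k$ iterations are then unsuccessful, and each of them ends a run. Thus $W^k=O(\rho^k)$ with $\rho=(1-\zeta)^{q'/(4J+8)}$, and (4.2) completes the proof. ∎

For piecewise affine problems, the preceding results combine into a global statement.

**Corollary 4.8.** *Let $f$ be continuous with finitely many affine pieces. Let $\Omega$ be a finite union of closed polyhedra, with a nonempty hypertangent cone at each of its points. For almost every $b$ such that $f_b$ satisfies Assumption 1, the two-direction variant applied to $f_b$ almost surely converges R-linearly to a strict local minimizer on $\Omega$.*

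*Proof.* Write $\Omega$ as a finite union of closed polyhedra $P$ on which $f$ is affine. Exclude the null set of Corollary 4.6. Exclude also the null set of vectors $b$ for which $f_b$ is constant on a positive-dimensional face of some $P$.

An accumulation point $\hat x$ exists and is almost surely Fréchet stationary. It therefore minimizes $f_b$ on each $P$ that contains it. The set of minimizers on $P$ is a face, so $\hat x$ is a vertex and is the unique minimizer on $P$. This gives (4.2) for $f_b$. Steepness follows because $f_b$ is affine on the segment joining any nearby feasible point to $\hat x$. It remains to apply Theorem 4.7 to each of the finitely many such vertices. ∎

### 4.4. Polling cannot guarantee Fréchet stationarity

The conclusion of Theorem 4.5 cannot be strengthened to Fréchet stationarity by another choice of positive spanning directions. The following construction is in the spirit of the examples in [2].

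**Proposition 4.9.** *Let $\Omega=\mathbb R$, $\tau=1/2$, $\Delta^0=\delta^0=1$ and $x^0=0$. There is a coercive function $f$ with bounded fluctuation at every point such that every instance of ADS with no search and with positive spanning poll sets converges to $\hat x=4$, although $f'(4;1)=-1$.*

*Proof.* The poll directions are necessarily $\pm1$. Set $T_j=2^{-\lceil j/2\rceil}$, and prescribe cycles $j=0,1,2,\dots$ as follows. Cycle $j$ makes successful moves to the right with frame sizes $2^{-j},\dots,T_j$. It then makes unsuccessful polls with frame sizes $2T_j,\dots,2^{-j}$.

Cycle $j$ advances by $2T_j-2^{-j}$, and these advances sum to $4$. The distance remaining after cycle $j$ is at least $4T_j-2^{-j}>2T_j$. The set $P$ formed by $x^0$ and all poll points therefore lies to the left of $4$, which is its only accumulation point.

The points accepted in cycle $j$ are odd multiples of $2^{-j}$, while all points from earlier cycles are even multiples. Earlier poll points of the same cycle lie at or to the left of the current center. Each accepted point is therefore new, and its distance from the visited points is at least $2^{-j}\ge T_j^2\ge\delta^k$. It belongs to the punctured space.

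Assign a value $\nu_i$ to the $i$th distinct incumbent, where $\nu_0>\nu_1>\dots>0$. Give every other point of $P$ the value of the center from which it is first generated. These values force the prescribed outcomes in either polling order.

Only finitely many points receive the value $\nu_i$. Let $d_i>0$ be the least distance from one of them to another point of $P$, and choose $\nu_i\le d_i/(i+1)$. Interpolate between consecutive points of $P$ by cubics with zero end slopes. The interpolant $g$ and its derivative tend to zero at $4$.

Extend $g$ by $(x-4)^2$ for $x\ge4$, and by $g(z)+(x-z)^2$ for $x\le z=\min P$. Then $g$ is $C^1$. By Proposition 3.3, the function $f(x)=g(x)-\max\{0,x-4\}$ has the stated properties. ∎

## 5. Discussion

Anchored polling replaces the conditional Clarke–Jahn guarantee of ADS by an almost sure guarantee of limiting stationarity. The examples delimit this result on both sides: dense refining directions do not suffice for it, and Fréchet stationarity is out of reach for positive spanning polls in general.

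Several restrictions remain. Theorem 4.5 requires the search to be skipped after a successful poll, while Corollary 4.3 avoids this requirement at the price of growing poll sets. The linear rate is proved only without a search step. The probability bounds deteriorate rapidly with $n$, so no polynomial dependence on the dimension is claimed. No computational experiments are reported.

Two questions are left open. The first is whether a randomized rule with uniformly bounded poll sets can guarantee limiting stationarity for all Lipschitz problems. The second is whether the analysis extends to the progressive barrier of [5].
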